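# A short proof of the iteration bound for the interior-point algorithm with an exponential-hyperbolic kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the complexity theorem of Guerdouh, Chikouche and Touil for their feasible primal-dual interior-point method (IPM) for linear optimization (LO). The kernel function (KF), the algorithm and the default step size are unchanged. From a strictly feasible starting point within the proximity threshold, we obtain the same bounds: $O(\sqrt n\log^2 n\log\frac n\epsilon)$ iterations for large-update methods and $O(\sqrt n\log\frac n\epsilon)$ for small-update methods. Two applications of Taylor's formula replace the general theory of eligible KFs, and the constants are explicit.

## 1. Introduction

IPMs have been a central tool in LO since the work of Karmarkar [6]. Peng, Roos and Terlaky [7] improved the bounds for large-update methods by deriving the search direction from a self-regular KF. Bai, El Ghami and Roos [2] then built a general scheme of analysis for the class of eligible KFs, and Amini and Peyghami [1] gave a simplified analysis for a further family. Hyperbolic barrier terms were introduced by Touil and Chikouche [8]; see also [5].

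This paper concerns the KF

$$\psi(t)=\frac{t^2-1}{2}+\sinh^2(1)\left(e^{\coth(t)-\coth(1)}-1\right),\qquad t>0, \tag{1}$$

of Guerdouh, Chikouche and Touil [4]. Our contribution is a simpler proof of their main result, [4, Theorem 4.8], and of its large- and small-update consequences.

The only earlier proof that we know for this KF is the one in [4], which takes its two main estimates from [2]. The first controls the barrier function after an update of the barrier parameter, and rests on a constrained maximization over a level set. The second gives the decrease during a Newton step, and rests on a chain of lemmas about a majorant of the barrier function and the step sizes for which that majorant decreases.

Both constructions can be avoided. For the update, it is enough to separate the coordinates that end below $1$ from those that end above $1$. For the Newton step, one mean value inequality shows that the default step $\bar\alpha$ stays in a region where $\psi''\le1/\bar\alpha$. The classical descent lemma for gradient methods (see [3]), which here is just Taylor's formula, then gives the decrease.

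Several ideas are retained from earlier work. Averaging the primal and dual steps by exponential convexity comes from [7]. The default step size, the statement of Lemma 4.2 and the use of the monotonicity of $\psi''$ come from [2]. The facts in Section 3 are those of [4], up to constants, and the final telescoping is a special case of a standard recurrence estimate of Peng, Roos and Terlaky. Everything that we use is proved below.

Section 2 states the algorithm and Section 3 collects the properties of $\psi$. Section 4 proves the iteration bound, and Section 5 compares the two proofs.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf e$ is the all-one vector and $\log$ is the natural logarithm. Products, quotients, square roots and inequalities of vectors are taken componentwise.

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We consider the pair

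$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s>0$. For such a triple and $\mu>0$, the scaled vector and the barrier function are

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i).$$

With $\bar A=\frac1\mu A\,\mathrm{diag}(x/v)$, the search direction is defined by

$$\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=-\nabla\Psi(v), \tag{2}$$

together with $\Delta x=xd_x/v$ and $\Delta s=sd_s/v$. Thus $d_x$ and $d_s$ are the orthogonal projections of $-\nabla\Psi(v)$ onto the null space and the row space of $\bar A$, and

$$\|d_x\|^2+\|d_s\|^2=\|\nabla\Psi(v)\|^2. \tag{3}$$

System (2) gives $A\Delta x=0$ and $A^T\Delta y+\Delta s=0$, so a step of size $\alpha$ preserves the equality constraints. It produces

$$x_+=\frac xv(v+\alpha d_x),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}, \tag{4}$$

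where the last formula applies when $x_+,s_+>0$.

**Algorithm.**

```
Input: a threshold τ ≥ 1, an accuracy ε > 0, a parameter θ ∈ ]0,1[,
       μ = 1 and a strictly feasible (x,y,s) with Ψ(v) ≤ τ.

while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ and recompute v;
    while Ψ(v) > τ do                    (inner iteration)
        compute (Δx,Δy,Δs) from (2);
        (x,y,s) := (x,y,s) + α(Δx,Δy,Δs) and recompute v;
    end
end
```

As in the analysis of [4], $\alpha$ is the default step size, which is recalled in (7).

## 3. The kernel function and its properties

Put

$$h(t)=\frac{\sinh^2(1)}{\sinh^2(t)}\,e^{\coth(t)-\coth(1)}.$$

Differentiating (1) and using $1/\sinh^2=\coth^2-1$, we get

$$\psi'(t)=t-h(t),\qquad \psi''(t)=1+h(t)\left((1+\coth t)^2-2\right). \tag{5}$$

Note that $\psi(1)=\psi'(1)=0$ and $\coth(1)<4/3$.

**Lemma 3.1.** *The function $\psi$ has the following properties.*

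*(i) $\psi''$ is decreasing on $]0,+\infty[$, $\psi''\ge1$, and $\psi''(1)\le5$.*

*(ii) $(t-1)^2\le2\psi(t)\le\psi'(t)^2$ for all $t>0$.*

*(iii) $\psi(\sqrt{t_1t_2})\le\frac12\left(\psi(t_1)+\psi(t_2)\right)$ for all $t_1,t_2>0$.*

*Proof.* In (5), both $h(t)$ and $(1+\coth t)^2-2$ are positive and decreasing, and $\psi''(1)<(7/3)^2-1<5$. This proves (i).

Since $\psi''\ge1$, Taylor's formula at $1$ gives the left inequality in (ii). Taylor's formula at $t$ gives the right one:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

Finally, $th(t)$ is a positive multiple of the product of the positive decreasing functions $t/\sinh t$, $1/\sinh t$ and $e^{\coth t}$. Hence $t\psi'(t)=t^2-th(t)$ is increasing. This says that $z\mapsto\psi(e^z)$ is convex, which gives (iii). ∎

On $]0,1]$, the function $\psi'$ increases from $-\infty$ to $0$. So for each $g>0$ there is a unique $r\in\,]0,1[$ with

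$$\psi'(r)=-2g. \tag{6}$$

**Lemma 3.2.** *If $g\ge1$ and $r$ satisfies (6), then $\psi''(r)\le3g\,(4+\log g)^2$.*

*Proof.* We have $h(r)=r+2g\in[1,3g]$. Since $\sinh r\le\sinh 1$, the definition of $h$ gives $\coth r\le\coth(1)+\log h(r)\le3+\log g$. By (5),

$$\psi''(r)\le h(r)(1+\coth r)^2\le3g\,(4+\log g)^2. \qquad ∎$$

## 4. Analysis of the algorithm

### 4.1. Growth of the barrier function

An update of $\mu$ replaces $v$ by $w=v/\sqrt{1-\theta}$.

**Lemma 4.1.** *If $\Psi(v)\le\tau$ and $0<\theta<1$, then*

$$\Psi(w)\le3R^2,\qquad\text{where }R=\frac{\theta\sqrt n+\sqrt{2\tau}}{\sqrt{1-\theta}}.$$

*Proof.* Lemma 3.1(ii) gives $\|v-\mathbf e\|\le\sqrt{2\tau}$. As $1-\sqrt{1-\theta}\le\theta$, it follows that

$$\|w-\mathbf e\|\le\frac{\|v-\mathbf e\|+(1-\sqrt{1-\theta})\sqrt n}{\sqrt{1-\theta}}\le R.$$

If $w_i\le1$, then $\psi(w_i)\le\psi(v_i)$, because $v_i\le w_i$ and $\psi$ decreases on $]0,1]$. If $w_i>1$, then Taylor's formula at $1$ and Lemma 3.1(i) give $\psi(w_i)\le\frac52(w_i-1)^2$. Summing, and using $\psi\ge0$ and $2\tau\le R^2$, we obtain $\Psi(w)\le\tau+\frac52R^2\le3R^2$. ∎

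### 4.2. Decrease of the proximity in a Newton step

Let $v\ne\mathbf e$, put $g=\|\nabla\Psi(v)\|>0$, and let $r$ be given by (6). The default step size is

$$\bar\alpha=\frac1L,\qquad L=\psi''(r). \tag{7}$$

In the notation of [4], $g=2\sigma$ and $r=\rho(2\sigma)$, so this is exactly the step of [4, Theorem 4.4].

**Lemma 4.2.** *For $0<\alpha\le\bar\alpha$, the new iterate is strictly feasible and*

$$\Psi(v_+)\le\Psi(v)-\tfrac14\alpha g^2.$$

*Proof.* For every $i$ we have $\psi'(v_i)\ge-g=\psi'(r)+g$, so $v_i>r$. Since $\psi''\le L$ on $[r,+\infty[$, the mean value theorem gives

$$g\le\psi'(v_i)-\psi'(r)\le L(v_i-r).$$

Let $d$ be $d_x$ or $d_s$. By (3), $|d_i|\le g$, and hence

$$v_i+\alpha d_i\ge v_i-g/L\ge r>0.$$

By (4), the new iterate is strictly feasible. Moreover, the segment from $v$ to $v+\alpha d$ lies in $[r,+\infty[^n$, so Taylor's formula gives

$$\Psi(v+\alpha d)\le\Psi(v)+\alpha\nabla\Psi(v)^Td+\tfrac12L\alpha^2\|d\|^2.$$

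We average this inequality over $d=d_x$ and $d=d_s$. By Lemma 3.1(iii) and (2)–(4),

$$\Psi(v_+)\le\frac{\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)}2\le\Psi(v)-\tfrac12\alpha g^2+\tfrac14L\alpha^2g^2.$$

The result follows because $L\alpha\le1$. ∎

### 4.3. Iteration complexity

Let $\Psi_0$ be any upper bound for the values of $\Psi$ immediately after the updates of $\mu$. We may assume that $\Psi_0\ge\tau$ and $\epsilon\le n$, since otherwise no inner iteration is performed.

**Theorem 4.3.** *Let $\Psi_0\ge\tau\ge1$, $0<\theta<1$ and $0<\epsilon\le n$. With the default step size, the algorithm reaches a strictly feasible point with $n\mu<\epsilon$ and $\Psi(v)\le\tau$ after a total of at most*

$$6\sqrt{\Psi_0}\,(8+\log\Psi_0)^2\left(1+\frac1\theta\log\frac n\epsilon\right) \tag{8}$$

*inner iterations.*

*Proof.* Consider an inner iteration, and write $\Psi=\Psi(v)$ and $\Psi_+=\Psi(v_+)$. Inner iterations decrease the barrier function by Lemma 4.2, so $1\le\tau<\Psi\le\Psi_0$. Summing Lemma 3.1(ii) over the coordinates gives $g^2\ge2\Psi$, and in particular $g\ge\sqrt\Psi\ge1$.

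The function $t/(4+\log t)^2$ increases for $t\ge1$, since its derivative is $(2+\log t)/(4+\log t)^3$. Lemmas 4.2 and 3.2 therefore give

$$\Psi-\Psi_+\ge\frac{g}{12(4+\log g)^2}\ge\frac{\sqrt\Psi}{12(4+\log\sqrt\Psi)^2}\ge\frac{\sqrt\Psi}{3(8+\log\Psi_0)^2}. \tag{9}$$

Dividing by $\sqrt\Psi+\sqrt{\Psi_+}\le2\sqrt\Psi$, we obtain

$$\sqrt\Psi-\sqrt{\Psi_+}\ge\frac1{6(8+\log\Psi_0)^2}.$$

In each inner loop, $\sqrt\Psi$ starts at or below $\sqrt{\Psi_0}$ and stays nonnegative. The loop thus has at most $6\sqrt{\Psi_0}(8+\log\Psi_0)^2$ iterations.

Finally, outer iteration $k+1$ takes place only if $\epsilon\le n(1-\theta)^k\le ne^{-k\theta}$. So there are at most $1+\frac1\theta\log\frac n\epsilon$ outer iterations, and (8) follows. ∎

For $\tau\ge2$, the bound (8) is

$$O\left(\log^2(\Psi_0)\,\Psi_0^{1/2}\,\frac{\log\frac n\epsilon}{\theta}\right),$$

which is [4, Theorem 4.8]. The term $1$ in (8) accounts for rounding the number of outer iterations, which [4] leaves implicit. It is absorbed as soon as $\epsilon\le n/2$, and all asymptotic bounds in this paper are understood in that range.

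By Lemma 4.1, we may take $\Psi_0=3(\theta\sqrt n+\sqrt{2\tau})^2/(1-\theta)$. This gives the following bounds as $n\to\infty$.

- For small-update methods, $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$. Then $\Psi_0=O(1)$, and (8) is $O\left(\sqrt n\log\frac n\epsilon\right)$.
- For large-update methods, $\tau=O(n)$ and $\theta$ is bounded away from $0$ and $1$. Then $\Psi_0=O(n)$, and (8) is $O\left(\sqrt n\log^2n\log\frac n\epsilon\right)$.

## 5. Conclusions and remarks

We have proved the complexity theorem of [4] by elementary calculus, without invoking any external result on KFs. The savings over the original proof are as follows.

- **Update of $\mu$.** A triangle inequality and a two-case Taylor estimate replace [2, Theorem 3.2 and Lemma 6.3]. The maximization over a level set, the inverse function of $\psi$ and the eligibility condition $t\psi''(t)-\psi'(t)>0$ are no longer needed.
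- **Newton step.** A mean value inequality and Taylor's formula replace the step-size analysis of [2, Section 4]. The same inequality proves strict feasibility.
- **Counting.** A fixed decrease of $\sqrt\Psi$ replaces the general recurrence lemma [4, Lemma 4.6].

The two main intermediate estimates are preserved. Lemma 4.1 is [4, Corollary 4.3] with the constant $3$ in place of $3\coth(1)+1$, and Lemma 4.2 at $\alpha=\bar\alpha$ is exactly [4, Theorem 4.4].

The bound (8) also holds for any step rule that keeps strict feasibility and achieves the first inequality in (9). One such rule is the explicit step $\alpha=1/\left(3g(4+\log g)^2\right)$, by Lemmas 3.2 and 4.2, which avoids solving (6). Since the search direction is unchanged, we refer to [4, Section 5] for numerical tests.

## References

[1] K. Amini and M. R. Peyghami, An interior point method for linear programming based on a class of kernel functions, *Bull. Austral. Math. Soc.* 71 (2005), 139–153.

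[2] Y. Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM J. Optim.* 15 (2004), 101–128.

[3] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[4] S. Guerdouh, W. Chikouche and I. Touil, A primal-dual interior-point algorithm based on a kernel function with a new barrier term, *Stat. Optim. Inf. Comput.* 11 (2023), 773–784.

[5] S. Guerdouh, W. Chikouche, I. Touil and A. Yassine, Complexity of primal-dual interior-point algorithm for linear programming based on a new class of kernel functions, *Kybernetika* 59 (2023), 827–860.

[6] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4 (1984), 373–395.

[7] J. Peng, C. Roos and T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, *Math. Program.* 93 (2002), 129–171.

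[8] I. Touil and W. Chikouche, Primal-dual interior point methods for semidefinite programming based on a new type of kernel functions, *Filomat* 34 (2020), 3957–3969.
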